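# A Short Proof of the Globally Stable Convex Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $h(x,y)$ be proper, lower semicontinuous and convex in $x$ and concave in $y$, with $\sup_y h(x,y)$ finite for some $x$. Gwinner, Jeyakumar and Lee showed that inf sup equals max inf for every real-valued continuous convex perturbation in $x$ exactly when the union of the epigraphs of the conjugates of the functions $h(\cdot,y)$ is weak\* closed. We give a short, self-contained proof of this theorem in full generality. It uses neither Fenchel duality nor the formula for the conjugate of a supremum. One separation in $\mathbb{R}^n$ and one passage to a pointwise limit replace both, and the corresponding epigraph formulas come out as consequences.

**Key words:** *globally stable minimax theorem, closedness condition, affine minorants, pointwise compactness*

**Mathematics Subject Classification:** *46A55, 49K35, 90C25*

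---

## 1 Introduction

Many duality results in convex optimization amount to interchanging an infimum and a supremum. For a bi-function $h$ on $A\times B$ and a real function $f$ on $A$, one inequality is automatic:

$$\sup_{y\in B}\inf_{x\in A}\,[f(x)+h(x,y)]\ \le\ \inf_{x\in A}\sup_{y\in B}\,[f(x)+h(x,y)]. \tag{1.1}$$

When $h$ encodes constraints and $f$ is an objective, one wants (1.1) to be an equality, with the outer supremum attained, for every continuous convex $f$. This property is called *global stability*.

Suppose that $h$ is proper, lower semicontinuous and convex in $x$ and concave in $y$, and that $\sup_{y\in B}h(\cdot,y)$ is finite somewhere. Gwinner, Jeyakumar and Lee [8, Theorem 3.1] proved that global stability is then equivalent to the weak\* closedness of

$$\mathcal E:=\bigcup_{y\in B}\operatorname{epi}\,(h(\cdot,y))^*. \tag{1.2}$$

They attribute the case of linear perturbations to Levine and Pomerol [10] and refer to [9] for related results. We know those two papers only through the account in [8].

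The proof in [8] rests on two formulas of conjugate calculus (see [12]):

$$\operatorname{epi}(f+g)^*=\operatorname{epi}f^*+\operatorname{epi}g^*,\qquad \operatorname{epi}\Big(\sup_j g_j\Big)^*=\operatorname{cl\,co}\bigcup_j\operatorname{epi}g_j^*. \tag{1.3}$$

Here $f$ is real-valued, continuous and convex, while $g$, the $g_j$ and $\sup_j g_j$ are proper, lower semicontinuous and convex. The second formula also underlies later work, such as [2, Section 5] and [7, Theorem 7]. The usual proofs of (1.3) take three separation arguments in $X\times\mathbb R$ or $X'\times\mathbb R$: one for Fenchel duality, one for biconjugation in the underlying space $X$, and one for biconjugation in its dual $X'$. Each has to deal with vertical hyperplanes.

The aim of this paper is to prove the theorem of [8] without (1.3). Of the three arguments we keep only the most basic, which shows that a proper lower semicontinuous convex function is the supremum of its affine minorants, and we include it in full. We view $\mathcal E$ as a set of affine functions, so that the task is to find a member of $\mathcal E$ above $-f$. Separation from an orthant of $\mathbb R^n$ does this, up to $\varepsilon$, on any $n$ points, and a pointwise limit does it everywhere. The limit is finite for a simple reason: if an affine function is bounded above at one point, then reflection in that point turns its lower bounds into upper bounds. As an application, we recover both formulas in (1.3).

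The tools are classical. Separation from an orthant is the device of Fan, Glicksberg and Hoffman [5]. Passing from finite sets to the whole space by compactness is standard in minimax theory [4, 6], and Łoś and Ryll-Nardzewski [11] used Tychonoff's theorem in this way for the Hahn–Banach theorem. Cassese [1, Theorem 3] has a related domination theorem for families bounded above at every point. Our contribution is to apply this scheme directly to $\mathcal E$, which is not compact and need only be bounded above at a single point.

## 2 Preliminaries

Throughout, $X$ and $X'$ are real linear spaces paired by $\langle\cdot,\cdot\rangle$. We give $X'$ the $w^*$-topology $\sigma(X',X)$, and $X$ any locally convex topology whose dual is $X'$. A function $g:X\to\mathbb R\cup\{+\infty\}$ is *proper* if it is finite somewhere. Its epigraph is $\operatorname{epi}g=\{(x,r)\in X\times\mathbb R\mid g(x)\le r\}$, and its conjugate is $g^*(u)=\sup_{x\in X}[\langle u,x\rangle-g(x)]$ for $u\in X'$.

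We identify $(u,r)\in X'\times\mathbb R$ with the function $x\mapsto\langle u,x\rangle-r$. Then $X'\times\mathbb R$ is the space $\operatorname{Aff}(X)$ of continuous affine functions on $X$, and its $w^*$-topology is the topology of pointwise convergence. The definition of $g^*$ says that

$$\operatorname{epi}g^*=\{a\in\operatorname{Aff}(X)\mid a\le g\}. \tag{2.1}$$

Let $A\subset X$ be nonempty and convex, and let $B$ be a nonempty convex subset of a linear space. A function $h:A\times B\to\mathbb R\cup\{+\infty\}$ is extended, as in [8], by $h(x,y)=+\infty$ for $x\notin A$. Lower semicontinuity in $x$ refers to this extension. For closed $A$, it is the same as lower semicontinuity on $A$.

We take three textbook theorems for granted.

- If $C,Q\subset\mathbb R^n$ are disjoint nonempty convex sets, then some $\lambda\neq0$ satisfies $\lambda\cdot c\le\lambda\cdot q$ for all $c\in C$ and $q\in Q$.
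- Every net in $[-\infty,+\infty]^X$ has a pointwise convergent subnet (Tychonoff).
- In a locally convex space, two disjoint nonempty convex sets, one compact and one closed, are strictly separated by a continuous linear functional.

The third is needed only for the following classical lemma (see [3, Chapter I, Proposition 3.1]), which we prove for completeness.

**Lemma 2.1.** *A proper lower semicontinuous convex function $g:X\to\mathbb R\cup\{+\infty\}$ is the pointwise supremum of its continuous affine minorants.*

*Proof.* Fix $x\in X$, a real $t<g(x)$, and $z$ with $g(z)<+\infty$. By lower semicontinuity, $g((1-s)x+sz)$ exceeds $t$ for $s$ near $0$ and is bounded below for $s\in[0,1]$. So, for large $c$, it exceeds $t-cs$ on all of $[0,1]$. Thus the segment from $(x,t)$ to $(z,t-c)$ misses $\operatorname{epi}g$.

Choose $u\in X'$ and $\rho,\gamma\in\mathbb R$ such that $\langle u,w\rangle+\rho r$ is less than $\gamma$ for $(w,r)$ on the segment and greater than $\gamma$ on $\operatorname{epi}g$. Comparing $(z,t-c)$ with $(z,g(z))$ gives $\rho>0$. Then $a=(\gamma-\langle u,\cdot\rangle)/\rho$ satisfies $a\le g$ and $a(x)>t$. □

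## 3 The Globally Stable Minimax Theorem

We now prove the main theorem of [8].

**Theorem 3.1 (Globally Stable Minimax Theorem).** *Suppose that $h:A\times B\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex in $x$ and concave in $y$, and that $\sup_{y\in B}h(\hat x,y)<+\infty$ for some $\hat x\in A$. Then* (i) *and* (ii) *are equivalent:*

(i) *The set $\mathcal E=\bigcup_{y\in B}\operatorname{epi}\,(h(\cdot,y))^*$ is $w^*$-closed in $X'\times\mathbb R$.*

(ii) *Every continuous convex $f:X\to\mathbb R$ satisfies*

$$\inf_{x\in A}\sup_{y\in B}\,[f(x)+h(x,y)]=\max_{y\in B}\inf_{x\in A}\,[f(x)+h(x,y)].$$

*Proof.* Put $p=\sup_{y\in B}h(\cdot,y)$. By (2.1),

$$\mathcal E=\{a\in\operatorname{Aff}(X)\mid a\le h(\cdot,y)\text{ for some }y\in B\}.$$

By Lemma 2.1, $\mathcal E$ is nonempty and its pointwise supremum is $p$. It is also convex: if $a_1\le h(\cdot,y_1)$, $a_2\le h(\cdot,y_2)$ and $0<t<1$, then concavity gives $ta_1+(1-t)a_2\le h(\cdot,ty_1+(1-t)y_2)$.

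Statement (ii) says that, for every continuous convex $f:X\to\mathbb R$,

$$f+p\ge0\quad\Longrightarrow\quad f+h(\cdot,y)\ge0\ \text{ for some }y\in B. \tag{3.1}$$

Indeed, (ii) clearly implies (3.1). For the converse, let $\alpha=\inf(f+p)<+\infty$. If $\alpha=-\infty$, then (1.1) gives the equality in (ii), and every $y$ attains the maximum. Otherwise, apply (3.1) to $f-\alpha$ and use (1.1).

Suppose that (i) holds, and let $f$ be continuous and convex with $f+p\ge0$.

*Step 1: finitely many points.* Given $F=\{x_1,\dots,x_n\}\subset X$ and $\varepsilon>0$, we claim that some $a_{F,\varepsilon}\in\mathcal E$ satisfies

$$a_{F,\varepsilon}+f>-\varepsilon\quad\text{on }F. \tag{3.2}$$

If not, the convex set $\{(a(x_k)+f(x_k))_{k=1}^n\mid a\in\mathcal E\}$ misses the orthant $(-\varepsilon,\infty)^n$. Separate them by a vector $\lambda\ne0$. Since $\lambda$ is bounded below on the orthant, all $\lambda_k\ge0$, and we may assume $\sum_k\lambda_k=1$. For $z=\sum_k\lambda_kx_k$, convexity and the separation inequality give

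$$a(z)+f(z)\le\sum_k\lambda_k\,[a(x_k)+f(x_k)]\le-\varepsilon\qquad\text{for all }a\in\mathcal E.$$

Hence $p(z)+f(z)\le-\varepsilon$, a contradiction.

*Step 2: the limit.* Direct the pairs $(F,\varepsilon)$ by increasing $F$ and decreasing $\varepsilon$. A subnet of $(a_{F,\varepsilon})$ converges pointwise to some $a:X\to[-\infty,+\infty]$, and $a\ge-f$ by (3.2). Every $b\in\mathcal E$ is affine and lies below $p$, so

$$b(x)=2b(\hat x)-b(2\hat x-x)\le 2p(\hat x)-b(2\hat x-x).$$

Passing to the limit along the subnet, we obtain

$$-f(x)\ \le\ a(x)\ \le\ 2p(\hat x)+f(2\hat x-x)\qquad\text{for all }x\in X. \tag{3.3}$$

Thus $a$ is real-valued, and it is affine as a pointwise limit of affine functions. By (3.3) it is bounded near $0$, hence continuous. Now (i) gives $a\in\mathcal E$. Therefore $-f\le a\le h(\cdot,y)$ for some $y\in B$, which proves (3.1).

Conversely, suppose that (ii) holds, and let $a\in\operatorname{Aff}(X)$ lie in the closure of $\mathcal E$. Then $a\le p$, and (3.1) with $f=-a$ gives $a\in\mathcal E$. □

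The following examples show that neither the point $\hat x$, used in Step 2, nor the lower semicontinuity on $X$, used in Step 1 through Lemma 2.1, can be dropped.

**Example 3.2.** Take $X=A=\mathbb R$, $B=[0,\infty)$ and $h(x,y)=y$, so that $p\equiv+\infty$. The set $\mathcal E$ consists of the constant functions and is closed. For $f(x)=x$, Step 1 still works, but the constants $a_{F,\varepsilon}$ tend to $+\infty$. The two sides of (ii) are $+\infty$ and $-\infty$.

**Example 3.3.** Take $X=\mathbb R^2$, $A=\{x\mid x_2>0\}\cup\{0\}$, $B=[0,\infty)$ and $h(x,y)=yx_2$. Each $h(\cdot,y)$ is continuous on $A$, but its extension is not lower semicontinuous on $X$. Here $p(0)=0$ and $p=+\infty$ elsewhere, and $\mathcal E=\{0\}\times\mathbb R\times[0,\infty)$ is closed. For $f(x)=x_1$, the two sides of (ii) are $0$ and $-\infty$.

## 4 Applications

The formulas (1.3), which were the input to the proof in [8], can now be derived together from Theorem 3.1.

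**Theorem 4.1 (Sum and Supremum Formulas).** *Let $(g_j)_{j\in J}$ be a nonempty family of proper lower semicontinuous convex functions on $X$ whose supremum $g$ is proper. Then, for every continuous convex $f:X\to\mathbb R$,*

$$\operatorname{epi}(f+g)^*=\operatorname{epi}f^*+\operatorname{cl\,co}\bigcup_{j\in J}\operatorname{epi}g_j^*,$$

*where $\operatorname{cl\,co}$ denotes the $w^*$-closed convex hull.*

*Proof.* Take $A=X$, $B=\operatorname{cl\,co}\bigcup_j\operatorname{epi}g_j^*\subset\operatorname{Aff}(X)$ and $h(x,b)=b(x)$. Every $b\in B$ lies below $g$. This gives the inclusion "$\supset$" and, with Lemma 2.1, shows that $p=g$.

The affine minorants of an affine function $b$ are the functions $b-c$ with $c\ge0$ constant, and $B$ is stable under subtracting such constants. So $\mathcal E=B$, which is closed. If $a\in\operatorname{Aff}(X)$ and $a\le f+g$, then (3.1), applied to $f-a$, yields $b\in B$ with $a-b\le f$. Hence $a=(a-b)+b\in\operatorname{epi}f^*+B$. □

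A family with one member gives the first formula in (1.3), and $f=0$ gives the second.

## References

[1] G. Cassese, A minimax lemma and its applications, arXiv:2103.16454.

[2] N. Dinh, M.A. Goberna, M.A. López and M. Volle, Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality, arXiv:2106.01662.

[3] I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

[4] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* 39 (1953) 42–47.

[5] K. Fan, I. Glicksberg and A.J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957) 617–622.

[6] J.B.G. Frenk, P. Kas and G. Kassay, On linear programming duality and necessary and sufficient conditions in minimax theory, Econometric Institute Report EI 2004-14, Erasmus University Rotterdam, 2004.

[7] M.I.A. Ghitri and A. Hantoute, A non-convex relaxed version of minimax theorems, arXiv:2308.09111.

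[8] J. Gwinner, V. Jeyakumar and G.M. Lee, Necessary and sufficient conditions for globally stable convex minimax theorems, *Pac. J. Optim.* 4 (2008) 483–491.

[9] J. Gwinner and J.-Ch. Pomerol, On weak\* closedness, coerciveness, and inf-sup theorems, *Arch. Math.* 52 (1989) 159–167.

[10] P. Levine and J.-Ch. Pomerol, Quelques extensions des théorèmes "inf-sup", *C. R. Acad. Sci. Paris Sér. A* 287 (1978) 565–567.

[11] J. Łoś and C. Ryll-Nardzewski, On the application of Tychonoff's theorem in mathematical proofs, *Fund. Math.* 38 (1951) 233–237.

[12] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
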